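# Nearly minimax estimators that improve on the projection onto a convex set, for spherically symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the location parameter $\theta\in\mathbb R^p$ of a spherically symmetric distribution be restricted to a closed convex set $K$, and let the loss be quadratic. The maximum risk of the projection onto $K$ can exceed the minimax risk by a factor which is a power of $p$. We show that this defect can be removed, up to an additive logarithm, without increasing the risk at any point of $K$. Given a residual vector of dimension at least 1000, whatever $p$ and $K$ may be, we construct one estimator which, for every spherically symmetric distribution with finite variance $\sigma^2$, is at least as good as the projection throughout $K$ and has maximum risk at most $C\{M+\sigma^2\log(ep)\}$. Here $C$ is an absolute constant and $M$ is the minimax risk over $K$ for normal errors with known variance $\sigma^2$. The estimator uses neither $\sigma$ nor the radial distribution. For normal errors with known variance no residual vector is needed, and the bound improves to $(1+\varepsilon)M+C\varepsilon^{-2}\sigma^2\log(ep)$ for any given $\varepsilon\in(0,1]$. The logarithm is necessary: for large $p$ there are sets with $M\le2\sigma^2$ on which every estimator at least as good as the projection has maximum normal risk at least $\frac15\sigma^2\log p$.

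**Keywords** Convex constraint · Dominance · Least squares · Minimax risk · Quadratic loss · Residual vector · Spherically symmetric distribution

## 1 Introduction

We have two aims. One is to show that, for any convex restriction on a location parameter, there is an estimator which is nowhere worse than restricted least squares and is nearly minimax. The other is to find what "nearly" must mean.

We use the model of Fourdrinier, Strawderman and Wells (2006). The observation is $(X,U)\sim SS_{p+k}(\theta,0)$: we have $X\in\mathbb R^p$ and $U\in\mathbb R^k$, and the law of $(Z,U)$, where $Z=X-\theta$, is orthogonally invariant. The variance $\sigma^2=E\|Z\|^2/p$ is positive and finite. The parameter lies in a nonempty closed convex set $K$, and the risk is $R(\theta,\delta)=E\|\delta-\theta\|^2$. The least squares estimator is $P(X)$, the projection of $X$ onto $K$. With $W\sim N_p(0,I)$, put

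$$M(s)=\inf_\delta\sup_{\theta\in K}E\|\delta(\theta+sW)-\theta\|^2 .$$

Since the model contains the normal distributions, no bound on the maximum risk that is valid throughout the model can be smaller than $M(\sigma)$.

A simple example shows the difficulty. Let $X\sim N_{q+1}(\theta,I)$ with $q$ large, and let

$$K_0=\{(t,y)\in\mathbb R\times\mathbb R^q:\ t^2+2\sqrt q\,\|y\|\le q^{1/4}\}.\tag{1}$$

This set is long and very thin, and the estimator $(X_1,0)$ has risk below 2 on it. The projection behaves like $(X_1/2,0)$. Its maximum risk is therefore of order $q^{1/4}$, yet its risk at the origin is close to $1/4$. It is nearly a Bayes estimator, and there is very little room to correct it far from the origin without doing harm near the origin.

Earlier work addresses one requirement or the other. On dominance, Chang (1982), Sengupta and Sen (1991) and Kuriki and Takemura (2000) improve on the projection onto cones in the normal case. Fourdrinier et al. (2006), building on Cellier and Fourdrinier (1995), obtain such improvements for all spherically symmetric distributions at once. Charras and van Eeden (1991) give general inadmissibility results for estimators taking boundary values. Shao and Strawderman (1996) construct improvements for a positive mean, and Casella and Strawderman (1981) and Marchand and Perron (2001) treat intervals and balls. These papers do not bound the maximum risk of an improvement in terms of $M(\sigma)$ for a general $K$.

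On minimaxity, Zhang (2013) and Chatterjee (2014) show that the projection can miss the minimax risk by a factor of order $\sqrt p$. See Prasadan and Neykov (2024) for further examples. Estimators built on nets attain the minimax rate (Le Cam 1973; Birgé 1983; Neykov 2022), but they need not retain the small risk that the projection has at favourable points. Moreover, Chatterjee (2014) proves that no estimator beats the projection everywhere by more than an absolute factor; see also Chen et al. (2017). This leaves open whether a large maximum risk is the price of the projection's good behaviour elsewhere.

We show that it is not, apart from a logarithm. For $k\ge1000$, Theorem 2 gives one estimator $\delta$ such that

$$R(\theta,\delta)\le\min\big\{R(\theta,P),\ C[M(\sigma)+\sigma^2\log(ep)]\big\}\tag{2}$$

for all $\theta\in K$ and all distributions in the model. For normal errors with known variance, Theorem 3 lowers the coefficient of $M(\sigma)$ to $1+\varepsilon$. Theorem 4 shows that the logarithm cannot be avoided. As far as we know, (2) is new even for a normal distribution with known variance.

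It is not hard to obtain (2) up to a small error, by projecting $P(X)$ onto a confidence ball. The problem is to remove that error exactly. We prove that if the projection fails to be minimax by a fixed multiple of $\sigma^2$ at one point, then it can be improved at every point and every scale, by an amount which is only *polynomially* small in $p$ and in the distance from the failure. This pays for the errors of a confidence ball whose squared radius contains a term of order $\sigma^2\log p$.

Section 2 contains inequalities for projections of uniform distributions on spheres, and Sect. 3 derives the small improvement from them. The main result is in Sect. 4. The normal case is treated in Sect. 5 and the lower bound in Sect. 6. Section 7 contains comments, and a standard lemma on nets is proved in the Appendix.

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line, and "$p$ large" means that $p$ exceeds an absolute constant. We use repeatedly that

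$$M(s)\le ps^2,\qquad M(s)\text{ is nondecreasing},\qquad M(s)/s^2\text{ is nonincreasing}.\tag{3}$$

The second fact follows by adding noise. For the third, translate so that $0\in K$ and note that $K/t\subset K$ for $t\ge1$.

## 2 On projections of uniform distributions on spheres

Let $p\ge3$ and $N(x)=x-P(x)$. The map $P$ is 1-Lipschitz, and

$$\langle y-P(x),N(x)\rangle\le0\qquad(y\in K).\tag{4}$$

Fix $\theta\in K$ and define

$$f(z)=P(\theta+z)-\theta,\qquad n(z)=z-f(z),$$
$$A(z)=\langle f(z),n(z)\rangle,\qquad D(z',z)=\langle f(z')-f(z),n(z')\rangle .$$

By (4), $A\ge0$ and $D\ge0$. Also

$$\|z\|^2=\|f(z)\|^2+2A(z)+\|n(z)\|^2,\qquad \langle f(z),n(z')\rangle=A(z')-D(z',z).\tag{5}$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^p$. For $\rho>0$ put

$$R_\theta(\rho)=E\|f(\rho\omega)\|^2,\qquad a(\rho)=EA(\rho\omega),\qquad b(\rho)=Ef(\rho\omega).$$

Thus $R_\theta(\rho)$ and $b(\rho)$ are the risk and the bias of the projection when the error is uniform on a sphere of radius $\rho$.

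**Lemma 1** *For $t\ge1$,*

$$\|f(z)\|\le\|f(tz)\|\le t\|f(z)\|,\qquad \|n(tz)-tn(z)\|^2\le(t-1)\{A(tz)-tA(z)\}.$$

*In particular $A$ is nondecreasing along rays, and $a$ is nondecreasing.*

*Proof* Write $f,n$ for the values at $z$ and $f',n'$ for those at $tz$, and let $e=n'-tn=tf-f'$. By (4), $\langle n,f'-f\rangle\le0\le\langle n',f'-f\rangle$. Hence $\langle f'-tf,f'-f\rangle\le0$, and the Cauchy–Schwarz inequality gives $(\|f'\|-\|f\|)(\|f'\|-t\|f\|)\le0$. This proves the first assertion, which is familiar in optimization (see Calamai and Moré 1987).

The same two inequalities give $\langle e,n'\rangle\le(t-1)A(tz)$ and $\langle e,n\rangle\ge(t-1)A(z)$. Now use $\|e\|^2=\langle e,n'\rangle-t\langle e,n\rangle$. □

The next lemma says that a large risk at one point $y$ forces one of $R_\theta$, $a$ and $b$ to be appreciable at every other point and radius.

**Lemma 2** *For $y\in K$ and $\rho>0$,*

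$$\rho^2R_y(1)\le R_\theta(\rho)+2\rho\{a(\rho)+\|b(\rho)\|\,\|y-\theta\|\}.$$

*Proof* Let $v=P(y+\omega)$, $x=\theta+\rho\omega$ and $\nu=N(x)/\rho$. By (5) applied at $y$, and then by (4),

$$\begin{aligned}\|v-y\|^2&\le1-\|y+\omega-v\|^2\le1-2\langle y+\omega-v,\nu\rangle+\|\nu\|^2\\&=\|\omega-\nu\|^2+2\langle v-y,\nu\rangle\le\|\omega-\nu\|^2+2\langle P(x)-y,\nu\rangle .\end{aligned}$$

Here $\omega-\nu=f(\rho\omega)/\rho$ and $\rho\langle P(x)-y,\nu\rangle=A(\rho\omega)+\langle\theta-y,n(\rho\omega)\rangle$. Take expectations and use $En(\rho\omega)=-b(\rho)$. □

Each of the three quantities can be exploited by moving $P(X)$ in a direction that does not depend on $\theta$. A move along $-N(X)$ gains $a(\rho)$ to first order. By (5), a move along a smoothed version of $N$ gains an average of $D$ at the cost of an average of $A$. The following lemma shows that this gain controls the bias.

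**Lemma 3** *Let $0<\eta\le\rho/2$, $z=\rho\omega$ and $z'=z+\eta\omega'$, where $\omega'$ is an independent copy of $\omega$. Then $EA(z')\le a(\rho+\eta)$ and*

$$ED(z',z)\ge c(\eta/\rho)^4\|b(\rho)\|^2-C\rho\,a(\rho+\eta)^{1/2}.$$

*Proof* Fix $\alpha\in[0,\pi]$ and a great circle on the sphere of radius $\rho$. Regard $f$ and $n$ as elements of the $L^2$ space of the circle, with normalized arc length and inner product $(\cdot,\cdot)$. Let $Q$ be the average of the rotations through $\alpha/2$ and $-\alpha/2$. It is self-adjoint, and it multiplies the identity map $f+n$ by $\mu=\cos(\alpha/2)\ge0$. Hence $(Q-\mu I)n=-(Q-\mu I)f$. From

$$I-Q^2=2\mu(I-Q)+(1-\mu)^2I-(Q-\mu I)^2$$

we obtain

$$((I-Q^2)f,n)=2\mu((I-Q)f,n)+(1-\mu)^2(f,n)+\|(Q-\mu I)f\|_{L^2}^2 .$$

The first two terms on the right are nonnegative, because $D\ge0$ and $A\ge0$. The last is at least $(1-\mu)^2\|\bar f\|^2$, where $\bar f$ is the mean of $f$ on the circle. The left side is half the mean of $D$ over ordered pairs of points of the circle at angle $\alpha$. Average over great circles and use Jensen's inequality. It follows that the mean of $D$ over all pairs at angle $\alpha$ on the sphere is at least $c\alpha^4\|b(\rho)\|^2$.

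Now let $t=\|z'\|/\rho\in[1/2,3/2]$ and $z''=z'/t$. The law of $(z'',z)$ is orthogonally invariant, so the preceding bound applies conditionally on the angle $\alpha$ between these two points. If $\omega'_\perp$ is the component of $\omega'$ orthogonal to $z$, then $\sin\alpha=\eta\|\omega'_\perp\|/\|z'\|$ and $E\|\omega'_\perp\|^4\ge1/4$. Hence

$$ED(z'',z)\ge c(\eta/\rho)^4\|b(\rho)\|^2 .$$

Put $\bar A=A((\rho+\eta)z'/\|z'\|)$, whose mean is $a(\rho+\eta)$. By Lemma 1, each of $A(z')$, $A(z'')$ and $\|n(z')-tn(z'')\|^2$ is at most $\bar A$. Also $A(z'')\le\rho^2$. By (5),

$$D(z',z)\ge-t\langle f(z),n(z'')\rangle-\rho\bar A^{1/2}\ge\tfrac12D(z'',z)-C\rho\bar A^{1/2}.$$

Taking expectations proves the lemma. □

To exploit a large value of $R_\theta(\rho)$, put $m=M(1)+1$. Choose an estimator $\delta^*$ with risk at most $m$ on $K$ under $N_p(\theta,I)$, and let $F(x)=E\delta^*(x+W)$. This function is smooth, and $\nabla F(x)=E[(\delta^*(x+W)-x)W^{\mathrm T}]$. The inequalities of Jensen and Bessel give

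$$\|F(x)-x\|^2\le m,\qquad\|\nabla F(x)\|_{\mathrm{HS}}^2\le m\qquad(x\in K),\tag{6}$$

where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

**Lemma 4** *With $V=P(\theta+\rho\omega)$,*

$$2E\langle V-\theta,F(V)-V\rangle\le\frac{m\rho^2}{p-1}-R_\theta(\rho)+2\|b(\rho)\|(\sqrt m+\rho).$$

*Proof* The left side equals

$$2E\langle V-\theta,F(V)-EF(V)\rangle+2\langle b(\rho),EF(V)-\theta\rangle-2R_\theta(\rho).$$

Its first term is at most $R_\theta(\rho)+E\|F(V)-EF(V)\|^2$. The Poincaré constant of the sphere of radius $\rho$ is $\rho^2/(p-1)$. Since $P$ is 1-Lipschitz, (6) bounds the variance by $m\rho^2/(p-1)$. Finally, $\|EF(V)-\theta\|\le\sqrt m+\rho$. □

## 3 A small improvement for all spherically symmetric distributions

In this section $k=1000$ and $p$ is large. We write $u=\|U\|$ and $r^2=\|Z\|^2+u^2$. Given $r$, the vector $(Z,U)$ is uniform on the sphere of radius $r$. As in Fourdrinier et al. (2006), it suffices to work with these uniform distributions. On $\{U=0\}$ our final estimators are defined to be $P(X)$.

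For $s\in\{2^j:j\in\mathbb Z\}$ define

$$B_s=\Big\{y\in K:\ R_y(s)\ge\frac{M(s)+5s^2}{p-1}\Big\},$$

$$\lambda_s(x,u)=p^{10}\Big(\frac{u^2}{s^2}+\frac{s^2}{u^2}\Big)+\frac{\operatorname{dist}(x,B_s)}s,\qquad\Lambda(x,u)=\min_s\lambda_s(x,u).$$

We take $\lambda_s=\infty$ when the closed set $B_s$ is empty. We shall see that $B_s$ contains the points at which the projection is clearly not minimax at noise levels near $s$. Thus $\Lambda$ measures the distance, in location and in scale, from such a failure. Multiplying $u$ by $t$ changes $\lambda_s$ by a factor of at most $\max(t^2,t^{-2})$.

Consider first $s=1$, and assume that $B_1$ is nonempty. With $\hat\lambda=\lambda_1(P(X),u)$, let

$$g=\hat\lambda^{-46}\Big\{F(P(X))-P(X)+\hat\lambda^{10}\int_{1/(4\hat\lambda)}^{4/\hat\lambda}E_{\omega'}N(X+\eta\omega')\,\frac{d\eta}\eta-\hat\lambda^{22}N(X)\Big\}.\tag{7}$$

For a half-line, the last two terms move the estimate inward just outside the boundary and outward just inside it. They are akin to the modification of the estimator near its kink by Shao and Strawderman (1996).

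**Lemma 5** *If $\theta\in K$ and $(Z,U)$ is uniform on the sphere of radius $r>0$, then $\|g\|\le r/\hat\lambda$ and*

$$E\big[2\langle f(Z),g\rangle+\hat\lambda\|g\|^2\big]\le-r^2\lambda_1(\theta,r)^{-51}.$$

*Proof* We have $\hat\lambda\ge p^{10}/u\ge p^{10}/r$ and $\|N(X+\eta\omega')\|\le r+\eta$. With (6), this gives $\|g\|\le Cr\hat\lambda^{-24}\le r/\hat\lambda$. In particular the integrand is at most $3r^2$ in absolute value.

Put $\rho=\|Z\|$, $\lambda_0=\lambda_1(\theta,r)$ and $\lambda=\lambda_1(\theta,u)$. Both $\lambda_0$ and $\lambda$ exceed $p^{10}$. Let

$$G=\{\min(u,\rho)\ge r\lambda_0^{-1/8}\}.$$

The density of $u^2/r^2$ is proportional to $x^{k/2-1}(1-x)^{p/2-1}$, with normalizing constant at most $Cp^{k/2}$. Therefore

$$\Pr(G^c)\le Cp^{500}\lambda_0^{-125}\le C\lambda_0^{-75}.\tag{8}$$

On $G$ we have $\lambda\ge\lambda_0^{3/4}$. Hence $\rho/u$ and $u/\rho$ are at most $\lambda^{1/6}$. Since $u$ and $1/u$ are at most $\lambda^{1/2}$, we get

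$$\lambda^{-2/3}\le\rho\le\lambda^{2/3}.$$

Moreover $|\hat\lambda-\lambda|\le\rho$, so that

$$|(\hat\lambda/\lambda)^j-1|\le C\rho/\lambda\le1/2\qquad(|j|\le46).\tag{9}$$

Condition on $U$ and suppose that $G$ occurs. Then $Z$ is uniform on the sphere of radius $\rho$. Write $a=a(\rho)$, $b=b(\rho)$ and $\bar a=a(\rho+8/\lambda)$. Let $I_1,I_2,I_3$ be the contributions to $2\lambda^{46}E[\langle f(Z),g\rangle\mid U]$ of the terms in (7) containing $F(P(X))-P(X)$, the integral and $N(X)$, respectively.

Apply Lemma 2 at a point $y\in B_1$ nearest to $\theta$. It gives $R_\theta(\rho)\ge(m+4)\rho^2/(p-1)-2\rho(a+\lambda\|b\|)$. Combining this with Lemma 4, (6) and (9),

$$I_1\le-\frac{4\rho^2}p+2\rho a+6\rho\lambda\|b\|+\frac{C\rho^2\sqrt m}\lambda\le-\frac{3\rho^2}p+2\rho a+\lambda^3\|b\|^2 .$$

In $I_2$, write the inner product as $A-D$ by (5). Both $A$ and $D$ are nonnegative, so we may bound their weights and ranges of integration separately. By (9), the range of $\eta$ contains $[1/(2\lambda),2/\lambda]$ and lies in $[1/(8\lambda),8/\lambda]$. Also $8/\lambda\le\rho/2$, whence $\bar a\le2\rho\bar a^{1/2}$. Lemma 3 and $\lambda\rho\le\lambda^{5/3}$ now give

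$$I_2\le C\lambda^{10}\rho\,\bar a^{1/2}-c\lambda^{10}(\lambda\rho)^{-4}\|b\|^2\le\frac{\rho^2}p+Cp\lambda^{20}\bar a-\lambda^3\|b\|^2 .$$

Since $A\ge0$, (9) gives $I_3\le-\lambda^{22}a$. On $G$ we also have $\|g\|\le C\lambda^{-24}\rho$, so that $\lambda^{46}\hat\lambda\|g\|^2\le\rho^2/p$. Finally,

$$(\rho+8/\lambda)^2\le\rho^2+20\rho/\lambda\le\rho^2+u^2/2=r^2-u^2/2 .$$

Adding these bounds and using the monotonicity of $a$, we find that on $G$

$$E\big[2\langle f(Z),g\rangle+\hat\lambda\|g\|^2\mid U\big]\le-\frac{\lambda^{-46}\rho^2}p+\lambda^{-25}a\big(\sqrt{r^2-u^2/2}\big)-\lambda^{-24}a(\rho).\tag{10}$$

The residual vector now allows the two radii in (10) to be compared. The density of $u^2/2$ is at most $2^{k/2}$ times that of $u^2$, and replacing $u$ by $\sqrt2u$ changes $\lambda$ by a factor of at most 2. Hence

$$E\big[\lambda^{-25}a\big(\sqrt{r^2-u^2/2}\big)\big]\le CE[\lambda^{-25}a(\rho)]\le E[\lambda^{-24}a(\rho)\mathbb 1_G]+r^2\Pr(G^c).$$

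The expectation in the lemma is thus at most

$$-E[\lambda^{-46}\rho^2\mathbb 1_G]/p+4r^2\Pr(G^c).$$

The event $\{r^2/p\le u^2\le r^2/2\}$ is contained in $G$ and has probability at least $1/2$ for $p$ large. On it $\lambda\le p\lambda_0$. So the first term is at most $-r^2p^{-47}\lambda_0^{-46}/4\le-2r^2\lambda_0^{-51}$. The result follows from (8). □

For general $s$, let $g_s$ be $s$ times the function (7), formed for the set $K/s$ and evaluated at $(X/s,U/s)$. Put $g_s=0$ when $B_s$ is empty.

**Theorem 1** *Let $k=1000$, let $p$ be large, and put $\delta^\circ=P(X)+\sum_sg_s$. For every $\theta\in K$ and every distribution in the model,*

$$R(\theta,\delta^\circ)\le R(\theta,P)-E\big[r^2\Lambda(\theta,r)^{-51}\big].$$

*Proof* Condition on $r$, and write $\hat\lambda_s=\lambda_s(P(X),u)$. Since $s$ runs over the powers of two, $\sum_s1/\hat\lambda_s\le1$. By Lemma 5 the series converges absolutely and boundedly. The Cauchy–Schwarz inequality gives $\|\sum g_s\|^2\le\sum\hat\lambda_s\|g_s\|^2$, where the sums extend over those $s$ for which $B_s$ is nonempty. Expand the loss and apply the rescaled form of Lemma 5 to each $s$. □

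## 4 Improved estimation when θ is restricted to a closed convex set

We first show how $\delta^\circ$ pays for rare errors of another estimator. Keep $k=1000$ and $p$ large. Given a possibly randomized estimator $\tilde\delta$, let $\delta'=\tilde\delta$ if $\Lambda(P(X),u)\le p^{15}$, and $\delta'=P(X)$ otherwise. Define

$$\delta=P\Big(\big(1-\tfrac1p\big)E[\delta'\mid X,U]+\tfrac1p\,\delta^\circ\Big).\tag{11}$$

**Lemma 6** *Let $(Z,U)$ be either normal or uniform on a sphere, with variance $\sigma^2$, and let $H\ge M(\sigma)+11\sigma^2$. Suppose that for every $\theta\in K$:*

*(a) $R(\theta,\tilde\delta)\le H-2\sigma^2$ and $E\|\tilde\delta-\theta\|^4\le p^6\sigma^4$;*

*(b) if $R(\theta,P)\le H$, then $\Pr\{\|\tilde\delta-\theta\|>\|P(X)-\theta\|\}\le p^{-5000}$.*

*Then $R(\theta,\delta)\le\min\{R(\theta,P),H\}$ on $K$. If some $B_s$ is nonempty, then $R(\theta,\delta)<R(\theta,P)$ throughout $K$. Otherwise $\delta=P(X)$.*

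*Proof* By convexity of the loss,

$$R(\theta,\delta)\le(1-1/p)R(\theta,\delta')+R(\theta,\delta^\circ)/p .$$

Put $Y=\max(\|Z\|/\sigma,\,u/\sigma,\,\sigma/u)$. For both distributions, $E\|Z\|^k+Eu^k\le Cp^{k/2}\sigma^k$ and $\Pr(u\le\sigma/t)\le Ct^{-k}$. Hence

$$\Pr(Y\ge t)\le(p/t)^{1000}\qquad(t>0).\tag{12}$$

Suppose first that $R(\theta,P)>H$, and let $s$ be the power of two in $[\sigma,2\sigma)$. If $\theta\notin B_s$, Lemma 1 and (3) would give

$$R(\theta,P)\le E\max(1,\|Z\|^2/s^2)\,R_\theta(s)\le\frac{p+4}{p-1}\{M(\sigma)+5\sigma^2\}\le H.$$

So $\theta\in B_s$, and $\Lambda(P(X),u)\le5p^{10}Y^2+Y$. Thus $\delta'=\tilde\delta$ whenever $Y\le p^2$. By (a) and (12),

$$R(\theta,\delta')\le H-2\sigma^2+\sigma^2E[Y^2\mathbb 1_{\{Y>p^2\}}]\le H-\sigma^2 .$$

Since $R(\theta,\delta^\circ)\le p\sigma^2$, we obtain $R(\theta,\delta)\le H$.

Suppose next that $R(\theta,P)\le H$. If all the $B_s$ are empty, then $\delta=P(X)$. Otherwise $\ell=\Lambda(\theta,\sigma)$ is finite, and $\ell\ge p^{10}$. The event $\{Y\le2p\}$ has probability at least $1/2$, and on it $\sigma/(2p)\le r\le4p\sigma$. Theorem 1 therefore gives

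$$R(\theta,\delta^\circ)\le R(\theta,P)-c\sigma^2p^{-104}\ell^{-51}\le R(\theta,P)-\sigma^2\ell^{-62}.\tag{13}$$

Let $\mathcal E$ be the event that $\delta'$ has larger loss than $P(X)$. We claim that $\Pr(\mathcal E)\le\ell^{-130}$. For $\ell\le p^{35}$ this follows from (b). Suppose that $\ell>p^{35}$. On $\mathcal E$ there is an $s$ with $\lambda_s(P(X),u)\le p^{15}$, and then $u/s\le p^3$. As $\|Z\|\le uY^2$,

$$\ell\le\lambda_s(\theta,\sigma)\le Y^2\lambda_s(P(X),u)+\|Z\|/s\le2p^{15}Y^2 .$$

By (12), $\Pr(\mathcal E)\le(2p^{17}/\ell)^{500}\le\ell^{-250}$, which proves the claim.

The Cauchy–Schwarz inequality and (a) now give $R(\theta,\delta')\le R(\theta,P)+p^3\sigma^2\ell^{-65}$. Since $p^3\ell^{-65}<\ell^{-62}/p$, this and (13) imply that $R(\theta,\delta)<R(\theta,P)$. □

We can now prove the main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $p\ge1$, $k\ge1000$, and let $K\subset\mathbb R^p$ be nonempty, closed and convex. There is an estimator $\delta(X,U)$ with values in $K$ such that, for every $\theta\in K$ and every distribution $SS_{p+k}(\theta,0)$ with finite variance $\sigma^2>0$,*

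$$R(\theta,\delta)\le\min\big\{R(\theta,P),\ C[M(\sigma)+\sigma^2\log(ep)]\big\}.$$

*Either $\delta=P(X)$, or $R(\theta,\delta)<R(\theta,P)$ for all such $\theta$ and all such distributions.*

*Proof* If $p$ is bounded by an absolute constant, or if $K$ is a single point, take $\delta=P(X)$, whose risk is at most $p\sigma^2$. Otherwise keep only the first 1000 coordinates of $U$, which preserves spherical symmetry.

Given $r$, the variance is $\sigma_r^2=r^2/(p+k)$, and $E\sigma_r^2=\sigma^2$. By (3), $M(\sigma_r)\le M(\sigma)(1+\sigma_r^2/\sigma^2)$. It is therefore enough to treat the uniform distributions on spheres, with an estimator that does not depend on the radius. For such a distribution,

$$\|Z\|\le\sigma\sqrt{p+k},\qquad Ee^{\langle v,Z\rangle}\le e^{\sigma^2\|v\|^2/2}\quad(v\in\mathbb R^p).$$

Let $T_s$ and $\Delta_s$ be as in Lemma 7 of the Appendix, and put $t_s^2=C_1\{M(s)+s^2\log p\}$. Choose the absolute constant $C_1$ so that $t_s\ge3\Delta_s$ and $8\exp(-t_s^2/(36s^2))\le p^{-5001}$. By (3), $t_s$ is nondecreasing and $t_s/s$ is nonincreasing.

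If $N(X)\ne0$, let $\hat s$ be the smallest power of two with $\hat s\ge2\|N(X)\|/\sqrt p$. Note that $\hat s\le5\sigma$. If $N(X)\neq0$ and

$$t_{\hat s}\le\hat s\sqrt p/50,\tag{14}$$

let $\tilde\delta$ be the projection of $P(X)$ onto the ball with centre $T_{\hat s}(X)$ and radius $t_{\hat s}$. In all other cases let $\tilde\delta=P(X)$. We check the hypotheses of Lemma 6 with $H=Ct_\sigma^2$.

When the ball is used, $\tilde\delta$ lies between $P(X)$ and $T_{\hat s}(X)$, and $\|X-T_{\hat s}(X)\|\le\|Z\|+\Delta_{\hat s}$. So in every case $\|\tilde\delta-\theta\|\le C\sigma\sqrt p$, which gives the fourth moment bound.

Condition (14) implies that $t_\sigma\le t_{5\sigma}\le5\sigma t_{\hat s}/\hat s\le\sigma\sqrt p/10$. Hence if $t_\sigma>\sigma\sqrt p/10$, then $\tilde\delta=P(X)$ and its risk is at most $100t_\sigma^2$. In this case (a) and (b) hold.

Suppose that $t_\sigma\le\sigma\sqrt p/10$. Consider the event on which $\|Z\|\ge0.9\,\sigma\sqrt p$ and $\|T_s(X)-\theta\|<t_s$ both for $s=\sigma$ and for each power of two in $[\sigma,5\sigma]$. By Lemma 7 and the beta distribution of $\|Z\|^2/r^2$, its complement has probability at most

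$$4p^{-5001}+Cp^{500}(0.9)^p\le p^{-5000}.$$

On this event,

$$\|N(X)\|\ge\|X-T_\sigma(X)\|-\Delta_\sigma\ge\|Z\|-2t_\sigma\ge0.7\,\sigma\sqrt p,$$

so that $\sigma\le\hat s\le5\sigma$. If (14) holds, the ball contains $\theta$, and therefore

$$\|\tilde\delta-\theta\|\le\min\{\|P(X)-\theta\|,\,10t_\sigma\}.$$

If (14) fails, then $\tilde\delta=P(X)$ and $\|\tilde\delta-\theta\|\le2\hat s\sqrt p\le100t_{\hat s}\le500t_\sigma$. Thus (a) and (b) hold again, and the estimator (11) has the stated properties. □

## 5 Improved estimation in the normal case with known variance

When the error distribution is normal and known, the confidence ball can be replaced by a finer comparison. We use the device of splitting a normal observation into two independent ones, as in the aggregation methods of Nemirovski (2000).

**Theorem 3** *Let $X\sim N_p(\theta,\sigma^2I)$ with $\sigma$ known, let $K$ be nonempty, closed and convex, and let $0<\varepsilon\le1$. There is an estimator $\delta(X)$ with values in $K$ such that, for all $\theta\in K$,*

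$$R(\theta,\delta)\le\min\big\{R(\theta,P),\ (1+\varepsilon)M(\sigma)+C\varepsilon^{-2}\sigma^2\log(ep)\big\},$$

*where $C$ is an absolute constant.*

*Proof* We may assume that $\sigma=1$ and that $p$ is large. It is enough to obtain the coefficient $1+C\varepsilon$ for all $\varepsilon$ below an absolute constant. Write $M=M(1)$. Generate $U\sim N_{1000}(0,I)$ and $W\sim N_p(0,I)$, independent of each other and of $X$. The vectors

$$X'=X+\sqrt\varepsilon\,W,\qquad X''=X-W/\sqrt\varepsilon$$

are independent and normal, with mean $\theta$ and variances $1+\varepsilon$ and $1+1/\varepsilon$.

By (3), some estimator based on $X'$ has risk at most $(1+\varepsilon)M+1$ on $K$. Let $T$ be its projection onto the ball with centre $X'$ and radius $8p$. This increases the loss only when $\|X'-\theta\|>8p$, and the loss is then at most $4\|X'-\theta\|^2$. So $T$ has risk at most $(1+\varepsilon)M+2$, and $E\|T-\theta\|^4\le Cp^4$. Put

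$$d=\|P(X)-\theta\|,\quad d'=\|P(X')-\theta\|,\quad e=\|T-\theta\|,$$
$$S=\|X''-P(X')\|^2-\|X''-T\|^2 .$$

Let $h^2=C_2\log p$, where $C_2$ is an absolute constant such that $6e^{-h^2/4}\le p^{-5000}$. We have $S=d'^2-e^2+2\langle X''-\theta,T-P(X')\rangle$. By Gaussian concentration for Lipschitz functions and the independence of $X'$ and $X''$, there is an event $\mathcal G$ of probability at least $1-p^{-5000}$ on which

$$|d-Ed|\le h,\qquad|d'-Ed'|\le h,\qquad|S-(d'^2-e^2)|\le2(d'+e)h/\sqrt\varepsilon .$$

Lemma 1 gives $Ed\le Ed'\le\sqrt{1+\varepsilon}\,Ed$. Hence $|d'-d|\le\varepsilon d+3h$ on $\mathcal G$. It follows that, on $\mathcal G$,

$$|S-(d^2-e^2)|\le\xi(d^2+e^2)+J,\qquad\xi=C_3\varepsilon,\quad J=C_3h^2/\varepsilon^2,\tag{15}$$

for an absolute constant $C_3\ge1$. We assume that $\xi\le1/20$, and define

$$H=\frac{(1+5\xi)M+5J}{1-5\xi},\qquad\tilde\delta=\begin{cases}T&\text{if }S>4\xi H+2J,\\P(X)&\text{otherwise.}\end{cases}$$

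Suppose that $R(\theta,P)\le H$. Then $d^2\le2H+2h^2$ on $\mathcal G$. If in addition $e>d$, then (15) gives $S\le2\xi d^2+J\le4\xi H+2J$, and $T$ is not selected. This proves (b) of Lemma 6.

For any $\theta\in K$, (15) shows that on $\mathcal G$

$$\|\tilde\delta-\theta\|^2\le\frac{(1+\xi)e^2+4\xi H+3J}{1-\xi}.$$

The fourth moment of $\|\tilde\delta-\theta\|$ is at most $Cp^4\le p^6$, so the complement of $\mathcal G$ contributes at most 1 to the risk. Therefore

$$R(\theta,\tilde\delta)\le(1+5\xi)M+5\xi H+5J-2=H-2,$$

which is (a). Finally, $M+11\le H\le(1+14\xi)M+7J$. Apply Lemma 6 and average the resulting estimator over $U$. □

## 6 An example in which the logarithm is needed

We return to the set (1). The argument rests on the conflict between small Bayes regret and small maximum risk, studied by Efron and Morris (1971) and Bickel (1983).

**Theorem 4** *Let $p$ be large, let $j$ be an integer with $0\le j\le p/2$, and put $q=p-j-1$ and $K=K_0\times\mathbb R^j$. Then $j\le M(1)\le j+2$. If $X\sim N_p(\theta,I)$ and $R(\theta,\delta)\le R(\theta,P)$ for all $\theta\in K$, then*

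$$\sup_{\theta\in K}R(\theta,\delta)\ge\tfrac15\log p .$$

*This remains true if $\delta$ may use a normal residual vector.*

*Proof* On $K_0$ we have $|t|\le q^{1/8}$ and $\|y\|\le q^{-1/4}/2$. Estimating $y$ by 0 and the other coordinates by their observed values gives $M(1)\le j+2$. The factor $\mathbb R^j$ gives $M(1)\ge j$.

The projection $(\hat t,\hat y)$ of $(x,z)$ onto $K_0$ satisfies

$$\hat t=x/(1+\nu),\qquad\|\hat y\|=(\|z\|-\nu\sqrt q)_+$$

for a Lagrange multiplier $\nu\ge0$. Put $\nu'=(\|z\|-\|\hat y\|)/\sqrt q$. Either $\nu=\nu'$, or else $\nu>\nu'$, $\hat y=0$ and $|\hat t|=q^{1/8}$. In both cases $\hat t$ is the truncation of $x/(1+\nu')$ to $[-q^{1/8},q^{1/8}]$. For $t$ in this interval, it follows that

$$|\hat t-t|\le|x/2-t|+\frac{|x|}{2\sqrt q}\Big(\big|\|z\|-\sqrt q\big|+\tfrac12\Big).$$

Take $x\sim N(t,1)$ and $z\sim N_q(0,I)$ independent. Since $E(\|z\|-\sqrt q)^2\le2$, we obtain

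$$R((t,0,\beta),P)\le j+\tfrac14(1+t^2)(1+9/\sqrt q)\qquad(|t|\le q^{1/8},\ \beta\in\mathbb R^j).$$

Give $\beta$ a $N_j(0,\tau^2I)$ prior with $j/(1+\tau^2)\le1/(4\sqrt q)$. The last $j$ coordinates of $\delta$ then contribute at least $j-1/(4\sqrt q)$ to the average risk. Let $\gamma(x)$ be the conditional expectation of the first coordinate of $\delta$ given $x$, truncated to $[-q^{1/8},q^{1/8}]$. It does not depend on $t$. By Jensen's inequality, for $|t|\le q^{1/8}$,

$$E_t(\gamma-t)^2\le\min\Big\{\tfrac14(1+t^2)(1+10/\sqrt q),\ \sup_{\theta\in K}R(\theta,\delta)\Big\}.\tag{16}$$

For larger $|t|$ the left side is at most $4t^2$. Under the prior $t\sim N(0,1)$, the Bayes risk of $\gamma$ is therefore at most $1/2+Cq^{-1/2}$. The Bayes estimator is $x/2$, with Bayes risk $1/2$. Writing $\varphi_v$ for the $N(0,v)$ density, we conclude that

$$\int(\gamma(x)-x/2)^2\varphi_2(x)\,dx\le Cq^{-1/2}.$$

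By the Cauchy–Schwarz inequality,

$$|E_t\gamma-t/2|^2\le Cq^{-1/2}\int\frac{\varphi_1(x-t)^2}{\varphi_2(x)}\,dx\le Cq^{-1/2}e^{t^2/3}.$$

At $t=\sqrt{\log q}$ the right side is $Cq^{-1/6}\le1$. So $E_t(\gamma-t)^2\ge(\frac12\sqrt{\log q}-1)^2\ge\frac15\log p$ for $p$ large, and (16) completes the proof. □

## 7 Extensions and comments

For a normal mean with known variance, Theorems 3 and 4 identify a threshold. Along any sequence of convex sets with $M(\sigma)/\{\sigma^2\log(ep)\}\to\infty$, there are estimators which are nowhere worse than the projection and whose maximum risk is $(1+o(1))M(\sigma)$. On the other hand, for any prescribed order of $M(\sigma)/\sigma^2$ which is at least constant and is $o(\log p)$, there are sets on which no such estimator attains even the minimax rate.

The first inequality in (2) has constant one and no remainder. Every upper bound for the risk of the projection at a point of $K$ therefore passes unchanged to the new estimator, including the adaptive bounds used in shape restricted regression. In the examples of Zhang (2013) and Chatterjee (2014), a maximum risk of order $\sqrt p$ is reduced to $O(\log p)$ with no increase at any parameter value.

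The results have limitations. We have not optimized the constants or the exponents, which are very large. The estimators use nets of $K$ and nearly minimax normal estimators, and we make no claim that they can be computed efficiently. The number 1000 comes from the tail bounds (8) and (12), and we do not know the smallest residual dimension for which Theorem 2 holds. The coefficient $1+\varepsilon$ has been obtained only for normal errors with known variance. It would be interesting to know whether, in that case, the bound $M(\sigma)+C\sigma^2\log(ep)$ is always attainable.

## 8 Appendix

The following is a version of the construction of Le Cam (1973) and Birgé (1983); see also Neykov (2022). Suppose that $K$ has more than one point, so that $M(s)>0$. For $s>0$ put $\Delta_s=36M(s)^{1/2}$, and let $\mathcal N_s$ be a maximal $\Delta_s$-separated subset of $K$. Let $T_s(x)$ be a point of $\mathcal N_s$ nearest to $x$, with ties broken by a fixed enumeration.

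**Lemma 7** *We have $\|x-T_s(x)\|\le\|N(x)\|+\Delta_s$. If $\theta\in K$ and $Ee^{\langle v,Z\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$, then*

$$\Pr\{\|T_s(\theta+Z)-\theta\|\ge t\}\le8e^{-t^2/(36s^2)}\qquad(t\ge3\Delta_s).$$

*Proof* The first assertion follows from maximality.

Suppose that $J\ge2$ points of $\mathcal N_s$ lie within distance $t$ of $\theta$. Contract them toward $\theta$ by the factor $1/12$. The new points are in $K$, are $3M(s)^{1/2}$-separated, and lie within distance $t/12$ of $\theta$. Fano's inequality for the normal model with variance $s^2$ gives

$$M(s)\ge\frac{9M(s)}4\Big(1-\frac{t^2/(288s^2)+\log2}{\log J}\Big).$$

Hence $J\le4\exp(t^2/(144s^2))$.

Choose $v_0\in\mathcal N_s$ with $w_0=\|v_0-\theta\|\le\Delta_s$. Let $v\in\mathcal N_s$ satisfy $w=\|v-\theta\|\ge3\Delta_s$. If $T_s(\theta+Z)=v$, then $2\langle Z,v-v_0\rangle\ge w^2-w_0^2$. Since $\|v-v_0\|\le w+w_0$, this has probability at most

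$$\exp\{-(w-w_0)^2/(8s^2)\}\le\exp\{-w^2/(18s^2)\}.$$

Summing over the shells $2^it\le w<2^{i+1}t$ bounds the probability in the lemma by $4\sum_{i\ge0}\kappa^{4^i}$, where $\kappa=e^{-t^2/(36s^2)}$. This is at most $8\kappa$ when $\kappa\le1/2$, and otherwise the assertion is trivial. □
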